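# Entangled Superposition Coding: The Layered Capacity Region of Degraded Bosonic Gaussian Fading Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Slimmable quantum federated learning sends the layers of a model by superposition coding, so that a server decodes more layers when the link is better. This article determines the best layered rates that any code can achieve when the link is described quantum mechanically and its two ends share unlimited entanglement. The link is a one-mode phase-insensitive bosonic Gaussian channel with a mean photon number constraint. Its fading state is fixed over a block, is known only to the receiver, and takes finitely many values ordered by degradation. We prove that the capacity region is the classical superposition coding formula averaged over an operator-ordering parameter $t\in[0,1]$, with the power split drawn from an explicit class of rational functions of $t$. For pure loss, the region has a closed form and the optimal expected rate is a single integral. The converse rests on a new theorem: Gaussian states optimize the trade-off between conditional output entropies, even with quantum side information and at finite energy. This theorem also gives the sharp finite-energy conditional entropy inequality for the pure-loss channel on any number of modes.

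**Index Terms**—Superposition coding, entanglement assistance, bosonic Gaussian channels, entropy power inequality, quantum federated learning.

## I. Introduction

### A. Background and Motivation

Yun *et al.* [1] proposed a quantum federated learning (QFL) scheme for fading links. Each device divides its circuit parameters into $L$ depth layers and transmits them by superposition coding (SC). The server applies successive decoding (SD) and obtains the first $l$ layers with some probability $p_l$. Their convergence bound depends on the link only through $\sum_l p_l^{-2}$, and they tune the SC power allocation to minimize this sum.

That optimization ranges over one family of classical codes. Yet both endpoints are quantum computers, and the carrier is a quantum field. Entanglement stored in advance is known to increase the rate of such a link in a fixed fading state [6], [7]. This leads to the question behind the design in [1]: *which layers can be delivered in which fading states, if every code allowed by quantum mechanics may be used?*

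For the classical Gaussian link, the answer follows from the entropy power inequality [4]. For the pure-loss bosonic link without entanglement, it requires a minimum output entropy statement conjectured in 2007 [12] and proved in a 2026 preprint [13]. With entanglement, the entropies are conditioned on quantum memory and can be negative, so that statement does not apply. The known conditional inequality [15] is in general tight only at infinite energy. We solve the assisted problem at every energy, with or without thermal noise.

### B. Code Design Concept

In a broadcast network, a strong receiver cannot use the entanglement held by a weak receiver. On a fading link, these two receivers are the same machine. Entanglement used to decode one layer therefore remains available for the next, which leads to a single-letter formula with quantum auxiliary systems.

The main work is to evaluate that formula. A mode has a variance $(1-t)\langle a^\dagger a\rangle+t\langle aa^\dagger\rangle$ for each ordering $t$, and a Fisher information for each ordering. The entropy power arguments in [14], [15] use only the average of these Fisher informations. We keep the whole function of $t$.

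This function can always be matched, to any accuracy, by a Gaussian state within the same energy budget. We repeatedly mix a small amount of the matching Gaussian state into the given state. The state becomes Gaussian, and in the limit no layer loses rate.

### C. Contributions

- For degraded chains of finite-dimensional channels, or of phase-insensitive Gaussian channels, we give a single-letter formula for the entanglement-assisted layered capacity region (Lemma 1). Its auxiliary systems have no dimension bound.
- For the Gaussian chains, we prove that Gaussian states are optimal under a photon constraint (Theorem 1). This gives the exact region in terms of scalar functions (Theorem 2).
- For pure loss, we obtain the region and the optimal expected rate explicitly (Proposition 1), together with a sharp multimode entropy inequality (Corollary 1).
- For the classical link of [1], we deduce that SC remains optimal with entanglement, and we solve its allocation problem (Corollary 2).

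### D. Organization

Sec. II reviews earlier work. Sec. III defines the link and the power profiles, and Sec. IV describes the code. Sec. V states the capacity results. Sec. VI gives an example, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. Bosonic Channel Basics

Logarithms are natural. A thermal mode with mean photon number $x$ has entropy
$$g(x)=(x+1)\ln(x+1)-x\ln x=1+\int_0^1\ln(x+t)\,dt .$$
The *phase-insensitive Gaussian channel* $(\tau,\nu)$, where $\tau>0$ and $\nu\ge\max\{0,\tau-1\}$, maps a mode $A$ to a mode $B$ by
$$b=\sqrt\tau\,a+f,\qquad f=\sqrt{\nu+1-\tau}\;d+\sqrt\nu\;d'^\dagger, \tag{1}$$
where $d,d'$ are vacuum modes. Pure loss is the case $(\eta,0)$. We call
$$\sigma(t)=(\nu+t)/\tau,\qquad 0\le t\le1,$$
the *noise line* of the channel. It satisfies $\sigma(t)\ge t$. If $\sigma\ge\sigma'$ on $[0,1]$, then $(\tau,\nu)$ equals $(\tau',\nu')$ followed by $(\tau/\tau',\,\nu-\tau\nu'/\tau')$.

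Throughout, modes have finite mean photon number and all subsystems have finite entropy. We use two standard facts. First, two copies of (1) commute with a beam splitter. Second, $H(B|S)$ is uniformly continuous in trace distance when the mean photon number of $B$ is bounded, whatever $S$ is [21].

### B. Classical Superposition Coding

SC is due to Cover [2]. Gallager [3] and Bergmans [4] proved its optimality for degraded discrete and Gaussian broadcast channels. Shamai and Steiner [5] developed its use on slowly fading links, where each fading state acts as a receiver.

### C. Quantum Broadcast and Fading Channels

The assisted capacity of a single channel was found in [6] and evaluated for Gaussian channels in [7]. The compound-channel result [8] treats one message that must be decoded in every state.

For separate receivers, Dupuis, Hayden and Li [9] gave an assisted Marton region and a regularized capacity formula. Our encoder uses the same binning idea. Related results cover Hadamard channels with one assisted receiver [10] and unreliable entanglement [11]. The unassisted two-receiver pure-loss region is given by [12], [13].

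### D. Quantum Entropy Power Inequalities

König and Smith [14] brought the Stam–Blachman method [18] to bosonic systems. De Palma and Trevisan [15] added quantum conditioning. For pure loss on $n$ modes, their inequality is
$$e^{H(B^n|S)/n}\ge\eta\,e^{H(A^n|S)/n}+1-\eta. \tag{2}$$
This is the closest earlier result to Theorem 1. They also proved Gaussian optimality for generalized strong subadditivity inequalities, without an energy constraint [16]. De Palma [17] treated classical signals with quantum conditioning.

The ordered quadratic forms below come from the theory of monotone metrics [20]. Interpolation toward a Gaussian is a classical technique [18], [19]. What we add is a Gaussian state that matches all orderings at once, and entropy estimates for mixing with it.

## III. Link Model and Power Profiles

**Layered codes.** A device holds independent uniform messages $W_1,\dots,W_L$ of rates $R_1,\dots,R_L$. It shares an arbitrary finite-dimensional state with the server, independent of the messages, and encodes into $n$ modes. In fading state $l$, every mode passes through $(\tau_l,\nu_l)$, with output $B_l$. The server knows $l$ and must recover $W_1,\dots,W_l$. The device does not know $l$.

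**Assumption 1 (Ordered States).** The noise lines satisfy $\sigma_1\ge\dots\ge\sigma_L$ on $[0,1]$.

**Assumption 2 (Photon Budget).** The total mean input photon number, averaged over messages, is at most $nN$, where $0<N<\infty$.

The *layered capacity region* $\mathcal C$ is the closure of the set of rates achievable with vanishing error as $n\to\infty$.

Assumption 1 holds when the gain fades and the receiver noise $\nu$ is fixed. It also holds for a beam splitter with fading transmissivity and a fixed thermal environment. For a continuum of such states, a layer decodable in one state is decodable in every better state, so only $L$ thresholds matter.

**Power profiles.** A *profile* is a function on $[0,1]$ of the form
$$v(t)=N-m(t),\qquad m(t)=\sum_{j=1}^{k}\frac{\mu_j}{1+s_jt},\qquad \mu_j>0,\quad s_j>-1, \tag{3}$$
such that $v(t)\ge-t$. The empty sum is allowed. Profiles form a convex set. They will play the role of the power left for the undecoded layers.

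If $m\ne0$, then $1/m$ is concave, because it is a parallel sum of positive affine functions. Since $m(0)\le N$ and $m(1)\le N+1$, every profile satisfies
$$N\ge v(t)\ge v_*(t):=-\frac{Nt}{N+1-t}. \tag{4}$$
The function $v_*$ is itself a profile. Define
$$G^\sigma(v)=\int_0^1\ln\big(\sigma(t)+v(t)\big)\,dt .$$
By (4), $\sigma+v\ge t(1-t)/(N+1)$. Hence $G^\sigma(v)$ is finite and uniformly continuous in $(\sigma,v)$ for the supremum norm.

## IV. Entangled Superposition Coding

### A. Superposition Coding & Successive Decoding

Fix a state $\rho$ of the input $A$ and auxiliary systems $S_1,\dots,S_L$. Write $S^l=S_1\cdots S_l$, with $S^0$ trivial. Shared copies of $S_l$ replace the codebook of layer $l$.

> **Algorithm 1: Entangled SC and SD**
>
> 1. **Share.** For layer $l$, prepare one bin per message. Each bin contains $\lceil e^{n(I(S_l;S^{l-1})+\epsilon)}\rceil$ copies of $\rho_{S_l}^{\otimes n}$. The server holds the copies, and the device holds their purifications.
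> 2. **Encode.** The messages select one bin per layer. The device acts on its purifications so that $A^n$ and one random copy from each selected bin are approximately in the state $\rho^{\otimes n}$. It sends $A^n$.
> 3. **Decode.** In state $l$, for $j=1,\dots,l$, the server locates the layer-$j$ copy that is correlated with $B_l^n$ and the copies already located. It outputs the bin of that copy.

### B. Achievable Rates

**Lemma 1 (Layered Coding).** *Under Assumptions 1 and 2, $\mathcal C$ is the closure of the set of rates satisfying*
$$0\le R_l\le I(S_l;B_l|S^{l-1}),\qquad l=1,\dots,L, \tag{5}$$
*for some state $\rho$ with $\langle a^\dagger a\rangle\le N$. The same formula, without the photon constraint, holds for any chain of finite-dimensional channels in which each is a degraded version of the next.*

The proof is in Appendix A. Since the auxiliary systems are unrestricted, (5) does not yet allow the region to be evaluated.

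## V. Capacity Analysis

### A. Setup

Fix a state, and write $\langle\cdot\rangle$ for expectation in it. For operators $x,y$, define
$$\langle x,y\rangle_t=(1-t)\langle x^\dagger y\rangle+t\langle yx^\dagger\rangle,\qquad \|x\|_t^2=\langle x,x\rangle_t .$$
Let $\mathcal H(S)$ be the completion of the bounded operators on $S$ under $\|\cdot\|_{1/2}$, modulo null vectors. The norms with $0<t<1$ are equivalent, and the two endpoint forms are continuous. Photon number truncation shows that field operators belong to this completion.

For a mode $A$, put
$$\Omega_a(x)=\langle[x,a^\dagger]\rangle:=\langle a,x\rangle_1-\langle a,x\rangle_0 .$$
For $0<t<1$, define the *estimation error* and the *Fisher variance* by
$$M_t(A|S)=\inf_{z\in\mathcal H(S)}\|a-z\|_t^2,\qquad u_t(A|S)=\inf_{\substack{x\in\mathcal H(AS)\\ \Omega_a(x)=1}}\|x\|_t^2 .$$
Taking $x=a-z$ shows that $0<u_t\le M_t$.

If $B$ is the output of a channel $(\tau,\nu)$ with noise line $\sigma$, define the normalized entropy and the *Fisher profile* by
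$$h^\sigma(S)=H(B|S)-1-\ln\tau,\qquad v^\sigma(t)=\frac{u_t(B|S)}{\tau}-\sigma(t).$$
A *limit profile* is a function $v\ge-t$ such that $N-v$ is a uniform limit on $[0,1]$ of sums $m$ as in (3).

### B. Capacity Analysis

We first state four lemmas, proved in Appendices B–E.

**Lemma 2 (Entropy Bounds).** *For every state of a mode $A$ and a system $S$,*
$$1+\int_0^1\ln u_t(A|S)\,dt\le H(A|S)\le1+\int_0^1\ln M_t(A|S)\,dt .$$

**Lemma 3 (Fisher Profiles).**

*(a) If $AS$ and $ET$ are independent and $a'=\sqrt{1-\delta}\,a\pm\sqrt\delta\,e$, then*
$$u_t(A'|ST)\ge(1-\delta)u_t(A|S)+\delta u_t(E|T),$$
$$M_t(A'|ST)\le(1-\delta)M_t(A|S)+\delta M_t(E|T).$$

*(b) The Fisher profile does not decrease when $\sigma$ is increased or part of $S$ is discarded.*

*(c) If $\langle a^\dagger a\rangle\le N$, every Fisher profile extends to a limit profile.*

**Lemma 4 (Gaussian Realization).** *Let $v_1\ge\dots\ge v_L$ be limit profiles, and let $\epsilon>0$. There are profiles $w_1\ge\dots\ge w_L$ with $v_l\le w_l\le v_l+\epsilon$, and a centered Gaussian state of a mode $E$ and finite-mode systems $T_1,\dots,T_L$, with the following properties. The mode $E$ has mean photon number $N$. If $B$ is its output through any channel (1), then*
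$$u_t(B|T^l)=M_t(B|T^l)=\tau\big(\sigma(t)+w_l(t)\big).$$
*In particular, $h^\sigma(T^l)=G^\sigma(w_l)$.*

**Lemma 5 (One Mixing Step).** *Let $ET^l$ be as in Lemma 4 and independent of $AS$, and put $w=w_l$. Replace $a$ by $\sqrt{1-\delta}\,a+\sqrt\delta\,e$ and $S$ by $ST^l$, where $0<\delta<1$. Fix a channel with $\min_t(\sigma(t)-t)>0$. Let $h,v$ and $h',v'$ be its normalized entropy and Fisher profile before and after the replacement. Then*
$$-\frac{\delta}{1-\delta}\int_0^1\frac{v'-w}{\sigma+v'}\,dt\;\le\;h'-h\;\le\;\delta\int_0^1\frac{w-v}{\sigma+v}\,dt .$$

Iterating Lemma 5 gives the following theorem, proved in Appendix F.

**Theorem 1 (Gaussian Optimality with Quantum Side Information).** *Let $\sigma_1\ge\dots\ge\sigma_{L+1}$ be noise lines. For every state of $AS_1\cdots S_L$ with $\langle a^\dagger a\rangle\le N$ and every $\epsilon>0$, there are profiles $v_1\ge\dots\ge v_L$ such that, for all $l$,*
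$$h^{\sigma_l}(S^l)\ge G^{\sigma_l}(v_l)-\epsilon,\qquad h^{\sigma_{l+1}}(S^l)\le G^{\sigma_{l+1}}(v_l)+\epsilon .$$

**Theorem 2 (Layered Capacity Region).** *Under Assumptions 1 and 2, $\mathcal C$ is the closure of the set of rates satisfying*
$$0\le R_l\le\int_0^1\ln\frac{\nu_l+t+\tau_l\,v_{l-1}(t)}{\nu_l+t+\tau_l\,v_l(t)}\,dt,\qquad l=1,\dots,L, \tag{6}$$
*for some profiles $N=v_0\ge v_1\ge\dots\ge v_L$.*

*Proof.* The right side of (5) is $h^{\sigma_l}(S^{l-1})-h^{\sigma_l}(S^l)$. The right side of (6) is $G^{\sigma_l}(v_{l-1})-G^{\sigma_l}(v_l)$. Lemmas 1 and 4 and the continuity of $G$ give achievability.

For the converse, apply Theorem 1 with $\sigma_{L+1}=\sigma_L$. Lemma 2 also gives $h^{\sigma_1}(S^0)\le G^{\sigma_1}(N)$. Thus every point of (5) satisfies (6) up to $2\epsilon$, for every $\epsilon>0$. ∎

Theorem 2 has three immediate consequences.

1. *Role of entanglement.* For fixed $t$, the integrand in (6) is the classical SC rate. Constant profiles give the usual coherent-state SC rates. Entanglement allows the remaining power to vary with $t$ and to become negative.
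2. *The last layer.* By (4), one may always take $v_L=v_*$, the profile of a two-mode squeezed vacuum. For $L=1$, this recovers the assisted capacity in [7].
3. *Layer delivery in QFL.* Given layer rates and an ordered fading law, (6) determines the closure of the set of feasible probabilities $(p_1,\dots,p_L)$. It therefore determines the infimum of $\sum_lp_l^{-2}$ over all assisted codes on that link, for long blocks.

For pure loss, one parameter per layer suffices. Put $s_*=-1/(N+1)$, and for $s\in[s_*,\infty]$ define
$$F(\eta,s)=\int_0^1\ln\Big(1+\frac{\eta Ns}{1+st}\Big)dt=
\begin{cases}
g(1/s+\eta N)-g(1/s),&s>0,\\
0,&s=0,\\
g(1/|s|-1-\eta N)-g(1/|s|-1),&s<0.
\end{cases}$$
This function is continuous and strictly increasing in $s$, and $F(\eta,\infty)=g(\eta N)$.

**Proposition 1 (Optimal Allocation for Pure Loss).** *For pure-loss states $0<\eta_1<\dots<\eta_L\le1$, the region $\mathcal C$ consists of the rates satisfying*
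$$0\le R_l\le F(\eta_l,s_{l-1})-F(\eta_l,s_l) \tag{7}$$
*for some $\infty=s_0\ge s_1\ge\dots\ge s_L=s_*$. If $p_l$ is the probability that the state is at least $l$, the optimal expected rate is*
$$\max_{R\in\mathcal C}\sum_lp_lR_l=\int_{s_*}^{\infty}\max_l\left\{\frac{p_l}{s^2}\ln\Big(1+\frac{\eta_lNs^2}{1+s+\eta_lNs}\Big)\right\}ds. \tag{8}$$

The proof is in Appendix G, which also proves the next inequality.

**Corollary 1 (Sharp Conditional Entropy Inequality).** *Let $n$ modes $A^n$ have total mean photon number at most $nN$, and let $S$ be any quantum system of finite entropy. Define $s\in[s_*,\infty]$ by $H(A^n|S)=nF(1,s)$. After pure loss $\eta$ on each mode,*
$$H(B^n|S)\ge nF(\eta,s).$$
*Equality is attained for every $n,N,\eta$ and $s$.*

By strict convexity of $y\mapsto\ln(1-\eta+\eta e^y)$, this bound is strictly stronger than (2) whenever $s\ne0$ and $0<\eta<1$.

Finally, we return to the link of [1]. The first assertion below can also be obtained by combining [4] with [17].

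**Corollary 2 (Classical Link).** *Consider $Y=\sqrt\chi X+Z$ with $Z\sim\mathcal{CN}(0,1)$, average power $P$, and states $0<\chi_1\le\dots\le\chi_L$. Its layered capacity region with entanglement equals the SC region. For $\chi\sim\exp(1)$ and equal layer rates $R>0$, the thresholds minimizing $\sum_lp_l^{-2}$ satisfy*
$$\chi_le^{\chi_l}=\mu\,e^{(l-1)R/2},$$
*where $\mu>0$ is fixed by $\sum_l(e^R-1)e^{(l-1)R}/\chi_l=P$.*

*Proof.* Take $\Lambda>2$, $\tau_l=\chi_l/\chi_L$, $\nu_l=\Lambda-1$ and $N=\Lambda\chi_LP$. Sending the coherent state of amplitude $\sqrt{\Lambda\chi_L}\,X$ and heterodyning gives exactly $\sqrt\Lambda\,Y$. Hence Theorem 2 bounds every assisted code for the classical link.

Put $q_l=(v_l+1)/(\Lambda\chi_L)\ge0$. The integrand in (6) is at most
$$\ln\frac{(1-2/\Lambda)/\chi_l+q_{l-1}(t)}{(1-2/\Lambda)/\chi_l+q_l(t)} .$$
For each $t$, these are SC rates for noise variance $1-2/\Lambda$ and power $P+1/(\Lambda\chi_L)$. The SC region is convex [4], so it contains their average. Letting $\Lambda\to\infty$ proves the first assertion.

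Solving the SC equations from the last layer backward shows that the required power is $\sum_l(e^R-1)e^{(l-1)R}/\chi_l$. Since $p_l=e^{-\chi_l}$, the objective is $\sum_le^{2\chi_l}$. Both functions are convex, and the stated equations are the Lagrange conditions. Their solution increases with $l$, as required. ∎

## VI. Numerical Example

Table I evaluates (7) for $N=1$, $\eta_1=1/4$ and $\eta_2=3/4$. It compares the optimal $R_2$ with two baselines at the same $R_1$. The first is time sharing between optimal single-state assisted codes. The second is unassisted coherent-state SC.

**Table I. Rates in nats per mode.**

| $s_1$ | $R_1$ | Optimal $R_2$ | Assisted time sharing | Unassisted SC |
|---|---|---|---|---|
| $\infty$ | 0 | 1.956 | 1.956 | 1.195 |
| $1$ | 0.466 | 1.177 | 0.840 | 0.360 |
| $0$ | 0.626 | 0.761 | 0.458 | 0 |
| $-1/3$ | 0.732 | 0.397 | 0.202 | infeasible |
| $-1/2$ | 0.817 | 0 | 0 | infeasible |

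The row $s_1=0$ illustrates a general effect. The base layer runs at the full unassisted capacity $g(\eta_1N)$, and the second layer still receives $g(N)-g((1-\eta_2)N)$.

## VII. Conclusions

We determined the entanglement-assisted layered capacity region of every finite degraded chain of one-mode phase-insensitive Gaussian channels under a photon budget. The main step was to prove Gaussian optimality with quantum side information at finite energy. The region is a variational formula over scalar functions in general and has a closed form for pure loss.

These are asymptotic rates that allow unlimited entanglement and collective operations. Limited entanglement, unordered fading states and efficient receivers are not treated here.

## Appendix

### A. Proof of Lemma 1

**Converse.** Let $Q$ be the server's share, and write $W^l=W_1\cdots W_l$. Since $Q$ is independent of the messages, Fano's inequality and data processing give
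$$nR_l\le H(B_l^n|QW^{l-1})-H(B_l^n|QW^l)+o(n).$$
Let $V_{l,i}=QW^lB_l^{i-1}$ for $l\ge1$, where $B_l^{i-1}$ denotes the first $i-1$ outputs. Let $V_{0,i}$ be trivial. By the chain rule and degradation,
$$H(B_l^n|QW^l)=\sum_iH(B_{l,i}|V_{l,i}),\qquad H(B_l^n|QW^{l-1})\le\sum_iH(B_{l,i}|V_{l-1,i}).$$

To place these systems in one state, send the first $i-1$ inputs through channel $L$. Then apply isometric dilations of the successive degrading maps, chosen Gaussian in the bosonic case. Up to an isometry, $V_{l+1,i}$ consists of $V_{l,i}$, the message $W_{l+1}$, and the environments of one degrading step. Thus $V_{l,i}\cong S^l$ for suitable systems $S_1,\dots,S_L$.

Choose $i$ uniformly, record it in $S_1$, and let $A$ be the $i$th input. This state satisfies the photon constraint, and (5) holds up to $o(1)$.

**Achievability.** First let all systems be finite-dimensional, and suppose that
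$$R_j<I(S_j;B_l|S^{j-1})\qquad\text{for all }j\le l. \tag{9}$$
We use two known results. Given $\rho_{XY}$, let $\omega_k$ be the state in which $X^nY_k^n$ is $\rho_{XY}^{\otimes n}$ and the other registers among $Y_1^n,\dots,Y_J^n$ are independent copies of $\rho_Y^{\otimes n}$.

- *Convex split* [22]. If $J\ge e^{n(I(X;Y)+\epsilon)}$, then $J^{-1}\sum_k\omega_k$ is within trace distance $o(1)$ of the product of its marginals.
- *Position-based decoding* [23]. If $J\le e^{n(I(X;Y)-\epsilon)}$, some measurement identifies $k$ from $\omega_k$ with error $o(1)$.

Consider the ideal state in step 2 of Algorithm 1, with all unselected copies independent. Apply convex split for $l=L,\dots,2$, with $X=S^{l-1}$ and $Y=S_l$. It shows that the server's marginal is within $o(1)$ of the product state it initially holds. By Uhlmann's theorem, the device can prepare the ideal state up to error $o(1)$.

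Since $I(S_j;S^{j-1})+I(S_j;B_l|S^{j-1})=I(S_j;B_lS^{j-1})$, condition (9) permits position-based decoding at step $j$ when $\epsilon$ is small. Each step succeeds on the ideal state with probability $1-o(1)$. By gentle measurement, the steps also succeed in sequence.

Strict inequalities in (5) imply (9) by degradation. A layer of rate zero can be omitted after merging its auxiliary system into the next one, which does not lower the other bounds. Taking closures proves the finite-dimensional case.

In the bosonic case, first mix in a little vacuum so that $\langle a^\dagger a\rangle<N$. Truncate $A$, the $S_l$ and the received modes to large finite-dimensional spaces, sending discarded parts to a fixed state (the vacuum for modes). By continuity, (9) still holds. The transmitted state is supported on the truncated space and is within $o(1)$ of $\rho_A^{\otimes n}$. It therefore meets the photon budget for large $n$. ∎

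### B. Proof of Lemma 2

**Upper bound.** Let states $\rho,\omega$ have eigenvalues $\alpha_i,\beta_j$ and eigenvectors $|i\rangle,|j'\rangle$. Taylor's formula for $x\ln x$ gives the representation [20]
$$D(\rho\|\omega)=\int_0^1(1-t)\,\Delta_t(\rho,\omega)\,dt,\qquad \Delta_t=\sum_{i,j}\frac{|\langle i|\rho-\omega|j'\rangle|^2}{t\alpha_i+(1-t)\beta_j}.$$
Completing the square shows that, for bounded $X$,
$$\Delta_t\ge2\operatorname{Re}\operatorname{Tr}(\rho-\omega)X-t\operatorname{Tr}\rho XX^\dagger-(1-t)\operatorname{Tr}\omega X^\dagger X. \tag{10}$$

Now let $\rho$ be the state of $AS$. Let $\rho_\xi$ be its displacement on $A$ by $\xi\sim\mathcal{CN}(0,\epsilon)$, and put $\omega=\mathbb E\rho_\xi$. Then $H(\omega)-H(\rho)=\mathbb E\,D(\rho_\xi\|\omega)$.

For bounded $x$, finite energy and Stone's theorem give, along each ray,
$$\operatorname{Tr}\rho_\xi x=\langle x\rangle+\xi\,\Omega_a(x)-\bar\xi\langle[x,a]\rangle+o(|\xi|).$$
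The remainder is also bounded by a constant times $|\xi|$. Apply (10) to $(\rho_\xi,\omega)$ with $X=\bar\xi x+\xi y^\dagger$, where $x,y$ are bounded. Since $\mathbb E\xi=\mathbb E\xi^2=0$, dominated convergence yields
$$\liminf_{\epsilon\to0}\frac{\mathbb E\Delta_t}{\epsilon}\ge2\operatorname{Re}\Omega_a(x)-\|x\|_t^2+2\operatorname{Re}\Omega_a(y)-\|y\|_{1-t}^2 .$$
The supremum of the right side is $1/u_t+1/u_{1-t}$. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\frac{H(\omega)-H(\rho)}{\epsilon}\ge\int_0^1\frac{dt}{u_t}\ge\int_0^1\frac{dt}{M_t}. \tag{11}$$

Let $\phi(\beta)$ be $H(A|S)$ after displacement noise of variance $\beta$. This noise increases $M_t$ by at most $\beta$. The function $\phi$ is nondecreasing, and (11) gives $\phi'(\beta)\ge\int_0^1(M_t+\beta)^{-1}dt$ almost everywhere. Therefore
$$\phi(\beta)-\phi(0)\ge\int_0^1\ln\frac{M_t+\beta}{M_t}\,dt\ge\ln\beta-\int_0^1\ln M_t\,dt .$$
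Also $\phi(\beta)\le g(\langle a^\dagger a\rangle+\beta)=1+\ln\beta+o(1)$. Letting $\beta\to\infty$ proves the upper bound.

**Duality and lower bound.** Take a complete eigenbasis of $\rho_{AS}$, with eigenvalues $\alpha_i$. Purify the state as $\sum_i\sqrt{\alpha_i}\,|i\rangle|i\rangle_{S'}$. Finite energy makes $a_{ij}=\langle i|a|j\rangle$ well defined whenever $\alpha_i+\alpha_j>0$, and all sums below run over such pairs. We have
$$\|x\|_t^2=\sum|x_{ij}|^2\big(t\alpha_i+(1-t)\alpha_j\big),\qquad \Omega_a(x)=\sum x_{ij}\bar a_{ij}(\alpha_i-\alpha_j).$$
Optimizing over $x$ gives
$$\frac1{u_t(A|S)}=\sum\frac{|a_{ij}|^2(\alpha_i-\alpha_j)^2}{t\alpha_i+(1-t)\alpha_j}.$$
For $z$ on $S'$, put $y_{ij}=\langle j|z|i\rangle$. Then
$$\|a-z\|_t^2=\sum\Big[(1-t)\big|\sqrt{\alpha_j}\,a_{ij}-\sqrt{\alpha_i}\,y_{ij}\big|^2+t\big|\sqrt{\alpha_i}\,a_{ij}-\sqrt{\alpha_j}\,y_{ij}\big|^2\Big].$$
The series converges at $y=0$, so finitely supported $y$ approach the termwise minimum. Computing that minimum gives
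$$M_t(A|S')=\frac{t(1-t)}{u_{1-t}(A|S)}. \tag{12}$$
Now apply the upper bound to $H(A|S')=-H(A|S)$, and use $\int_0^1\ln(t(1-t))\,dt=-2$. ∎

### C. Proof of Lemma 3

We use two observations.

First, suppose the state is a product of two parts and $\langle x\rangle=0$. Let $x_1,x_2$ be the partial expectations of $x$ onto the two parts. The operators $x_1$, $x_2$ and $x-x_1-x_2$ are mutually orthogonal for every ordering. Hence
$$\|x\|_t^2\ge\|x_1\|_t^2+\|x_2\|_t^2. \tag{13}$$
Centering $x$ does not increase its norm or change its commutators, so test operators may always be centered.

Second, let $x$ act on an output mode $B$ and the side information. Let $y$ be a linear combination of input and noise fields with $[y,b]=0$ and $[y,b^\dagger]=\kappa\in\mathbb R$. Then $y-\kappa b$ acts on the remaining modes, so
$$\langle[x,y^\dagger]\rangle=\kappa\,\Omega_b(x). \tag{14}$$

**(a)** If $\Omega_{a'}(x)=1$, then (14) gives $\Omega_a(x_1)=\sqrt{1-\delta}$ and $\Omega_e(x_2)=\pm\sqrt\delta$. Equation (13) gives the bound on $u_t$. For $M_t$, combine estimators of $a$ and $e$ with the beam splitter coefficients. Their centered residuals are independent and hence orthogonal.

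**(b)** Consider the channel (1) and a centered $x$ with $\Omega_b(x)=1$. By (14),
$$\Omega_a(x_1)=\sqrt\tau,\qquad\langle[x,d^\dagger]\rangle=\sqrt{\nu+1-\tau},\qquad\langle[x,d']\rangle=-\sqrt\nu .$$
Since $d$ and $d'$ annihilate the vacuum,
$$\langle f,x_2\rangle_t=t(\nu+1-\tau)+(1-t)\nu=\|f\|_t^2 .$$
Cauchy–Schwarz and (13) give
$$u_t(B|S)\ge\tau u_t(A|S)+\nu+(1-\tau)t. \tag{15}$$
Applied to a degrading channel, (15) says that $v^\sigma\ge v^{\sigma'}$ when $\sigma\ge\sigma'$. Discarding side information restricts the infimum defining $u_t$, so it cannot decrease $u_t$.

**(c)** Equation (15) gives $v^\sigma\ge-t$. Since $\Omega_b(b)=1$,
$$u_t(B|S)=\inf_{z\in\ker\Omega_b}\|b-z\|_t^2 .$$
For $z\in\ker\Omega_b$, the inner product $\langle z,b\rangle_t$ does not depend on $t$.

The space $\mathcal H(BS)$ is separable, by the matrix description in Appendix B. Choose increasing finite-dimensional subspaces of $\ker\Omega_b$ with dense union. On each, choose a basis $z_j$ orthogonal for both endpoint forms. The minimum over that subspace is
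$$\langle b^\dagger b\rangle+t-\sum_j\frac{|\langle z_j,b\rangle_0|^2}{(1-t)\|z_j\|_0^2+t\|z_j\|_1^2}.$$
If either endpoint seminorm of $z_j$ vanishes, its numerator vanishes too. Each sum therefore has the form of $m$ in (3).

These sums increase with the subspace and are bounded by $\langle b^\dagger b\rangle+t$. Both statements extend to $[0,1]$ by continuity. Their limit $m_\infty$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. By Dini's theorem, the convergence is uniform. Finally,
$$N-v^\sigma=\big(N-\langle a^\dagger a\rangle\big)+m_\infty/\tau ,$$
and a positive constant is a term of (3) with $s_j=0$. ∎

### D. Proof of Lemma 4

**Choosing the profiles.** Put $m_l=N-v_l$. Each sum in (3) satisfies $m(t)\ge\min\{t',1-t'\}\,m(t')$ for all $t,t'\in[0,1]$, and so do limits of such sums. Hence each $m_l$ is either zero or strictly positive on $[0,1]$.

For $\theta<1$ close to one, we can therefore choose finite sums $\tilde m_l$, with every $s_j\ne0$, such that
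$$\theta^{L-l+1}m_l\le\tilde m_l\le\theta^{L-l}m_l .$$
The functions $w_l=N-\tilde m_l$ are ordered profiles and have the required accuracy.

Write $\tilde m_l(t)=\gamma_l^\dagger\Gamma_{l,t}^{-1}\gamma_l$, where $\gamma_l=(\sqrt{\mu_j})_j$ and $\Gamma_{l,t}=\operatorname{diag}(1+s_jt)$.

**Linking consecutive layers.** We use the finite-dimensional case of Ameur's theorem [24]. For a space with two Hilbert norms, put
$$\mathsf K(r,x)=\inf_{x=x_0+x_1}\big(\|x_0\|_{(0)}^2+r\|x_1\|_{(1)}^2\big).$$
If vectors $x,y$ in two such spaces satisfy $\mathsf K(r,y)\le\mathsf K(r,x)$ for all $r>0$, then some linear map sends $x$ to $y$ and is a contraction for both norms.

Use the squared norms $x^\dagger\Gamma_{l,i}^{-1}x$ for $i=0,1$. Then $\mathsf K((1-t)/t,\gamma_l)=(1-t)\tilde m_l(t)$. Since $\tilde m_l\le\tilde m_{l+1}$, there are matrices $C_l$ with
$$C_l\gamma_{l+1}=\gamma_l,\qquad C_l\Gamma_{l+1,i}C_l^\dagger\le\Gamma_{l,i}\quad(i=0,1). \tag{16}$$

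**Constructing the state.** Any two positive semidefinite matrices $\Sigma_0,\Sigma_1$ of equal size are the moment matrices $(\langle y_k,y_j\rangle_i)_{jk}$ of a Gaussian operator vector. Indeed, take $y=\Sigma_1^{1/2}d+\Sigma_0^{1/2}d'^\dagger$, where $d,d'$ are columns of vacuum modes. Then $[y_j,y_k^\dagger]=(\Sigma_1-\Sigma_0)_{jk}$, $[y_j,y_k]=0$ and $\langle y_jy_k\rangle=0$.

Construct $(e,z_L)$ in this way from
$$\Sigma_i=\begin{pmatrix}N+i&\gamma_L^\dagger\\ \gamma_L&\Gamma_{L,i}\end{pmatrix},\qquad i=0,1.$$
These matrices are positive semidefinite because $\tilde m_L(i)\le N+i$. For $l=L-1,\dots,1$, put $z_l=C_lz_{l+1}+f_l$. Here $f_l$ uses fresh vacuum modes, and its moment matrices are $\Gamma_{l,i}-C_l\Gamma_{l+1,i}C_l^\dagger$, which (16) allows.

The vector $z_l$ has moment matrices $\Gamma_{l,i}$ and cross moments $\gamma_l$ with $e$. It commutes with $e$ and $e^\dagger$. Since every $s_j\ne0$, its components are multiples of annihilation or creation operators of distinct modes.

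Let $T^l$ consist of these modes and the vacuum modes used for $f_1,\dots,f_{l-1}$. The latter are independent of $(e,z_l)$. The modes of $T^l$ span a symplectic subspace of those of $T^{l+1}$, so $T^{l+1}=T^lT_{l+1}$ for a finite-mode system $T_{l+1}$.

**Computing the variances.** Send $E$ through (1), and fix $t$. Let $r=b-z^*$ be the residual of the best linear estimate of $b$ from $z_l$. Its squared norm is
$$U_t=\tau N+\nu+t-\tau\tilde m_l(t)=\tau(\sigma+w_l).$$
Orthogonality of the residual gives
$$\langle r,x\rangle_t=U_t\,\Omega_b(x) \tag{17}$$
for every $x$ linear in the fields of $BT^l$.

For Hermitian linear $y$, Wick's formula gives
$$\langle r,e^{\mathrm iy}\rangle_t=\mathrm i\langle r,y\rangle_t\langle e^{\mathrm iy}\rangle,\qquad\Omega_b(e^{\mathrm iy})=\mathrm i\,\Omega_b(y)\langle e^{\mathrm iy}\rangle .$$
Thus (17) holds for Weyl operators. Both sides are normal functionals, so it holds for all bounded operators, and then on $\mathcal H(BT^l)$.

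Cauchy–Schwarz in (17) gives $U_t\le u_t$, while $u_t\le M_t\le U_t$ by definition. Lemma 2 then gives the entropy. ∎

### E. Proof of Lemma 5

The channel commutes with the beam splitter, so we may mix the channel outputs. In this proof, $A$ and $E$ denote those outputs, and $T=T^l$. Put
$$a'=\sqrt{1-\delta}\,a+\sqrt\delta\,e,\qquad e'=\sqrt{1-\delta}\,e-\sqrt\delta\,a .$$
The Fisher variances of $A|S$, $A'|ST$ and $E|T$ are, respectively,
$$u_t=\tau(\sigma+v),\qquad u_t'=\tau(\sigma+v'),\qquad U_t=\tau(\sigma+w).$$
Unitarity and the chain rule give
$$h'-h=H(E|T)-H(E'|A'ST),\qquad H(E|T)=1+\int_0^1\ln U_t\,dt. \tag{18}$$

**Upper bound.** Let $S'$ and $T'$ purify $AS$ and $ET$ as in Appendix B. Then $-H(E'|A'ST)=H(E'|S'T')$. By Lemma 3(a) and (12),
$$M_t(E'|S'T')\le t(1-t)\Big(\frac{1-\delta}{U_{1-t}}+\frac{\delta}{u_{1-t}}\Big).$$
Lemma 2 and (18) give
$$h'-h\le\int_0^1\ln\Big(1-\delta+\delta\frac{U_t}{u_t}\Big)dt\le\delta\int_0^1\frac{U_t-u_t}{u_t}\,dt .$$

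**Lower bound.** Let $r=e-z^*$ be the residual in (17). We have $\sqrt{1-\delta}\,e'=r+z^*-\sqrt\delta\,a'$. Thus, for every $x\in\mathcal H(A'ST)$, the operator $(r-x)/\sqrt{1-\delta}$ is an estimation residual for $E'$ given $A'ST$.

Apply (17) to the partial expectation of $x$ on $ET$, and then use (14). This gives $\langle r,x\rangle_t=\sqrt\delta\,U_t\,\Omega_{a'}(x)$. Minimizing $\|r-x\|_t^2$ over $x$ yields
$$M_t(E'|A'ST)\le\frac{U_t-\delta U_t^2/u_t'}{1-\delta}.$$
Lemma 2 and (18) now give
$$h'-h\ge-\int_0^1\ln\Big(1+\frac{\delta}{1-\delta}\,\frac{u_t'-U_t}{u_t'}\Big)dt\ge-\frac{\delta}{1-\delta}\int_0^1\frac{u_t'-U_t}{u_t'}\,dt .\qquad∎$$

### F. Completing the Proof of Theorem 1

First assume that $\sigma_{L+1}(t)-t\ge c>0$ on $[0,1]$. Then every denominator in Lemma 5 is at least $c$. Fix $\delta\in(0,1)$ and an integer $K$.

**The iteration.** Let $v_l^{(k)}$ be the Fisher profile after $k$ steps, for the channel $\sigma_{l+1}$ and the first $l$ side systems. By Lemma 3(b) and (c), these are limit profiles with $v_1^{(k)}\ge\dots\ge v_L^{(k)}$.

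At step $k$, use Lemma 4 to choose an independent Gaussian state with ordered profiles satisfying
$$v_l^{(k-1)}\le w_l^{(k)}\le v_l^{(k-1)}+1/K .$$
Mix its mode $E$ into $A$ with weight $\delta$, and append $T_l$ to $S_l$ for each $l$. The mean photon number remains at most $N$.

**The weaker channel.** By Lemma 3(b), the Fisher profile for $\sigma_l$ given $S^l$ before step $k$ is at least $v_l^{(k-1)}$. By Lemma 5, the step increases $h^{\sigma_l}(S^l)$ by at most $\delta/(cK)$. The total increase over $K$ steps is at most $\delta/c$.

**The stronger channel.** Lemma 3(a), applied to the outputs, gives
$$v_l^{(k)}\ge(1-\delta)v_l^{(k-1)}+\delta w_l^{(k)}\ge v_l^{(k-1)} .$$
By Lemma 5, step $k$ decreases $h^{\sigma_{l+1}}(S^l)$ by at most
$$\frac{\delta}{c(1-\delta)}\int_0^1\big(v_l^{(k)}-v_l^{(k-1)}\big)\,dt .$$
These terms telescope. All limit profiles lie in $[-1,N]$, so the total decrease is at most $\delta(N+1)/(c(1-\delta))$.

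**The final state.** Put $\lambda=(1-\delta)^K$ and
$$v_l=\frac1{1-\lambda}\sum_{k=1}^K\delta(1-\delta)^{K-k}w_l^{(k)} .$$
By convexity, these are ordered profiles. For any of the channels, iterating Lemma 3(a) shows that the final state satisfies
$$(1-\lambda)v_l-\lambda\le\frac{u_t(B|S^l)}{\tau}-\sigma\le\frac{M_t(B|S^l)}{\tau}-\sigma\le(1-\lambda)v_l+\lambda N .$$
Both middle terms are at least $-t$ and lie within $\lambda(N+1)$ of $v_l$. By Lemma 2, the final $h^\sigma(S^l)$ is within $\lambda(N+1)/c$ of $G^\sigma(v_l)$. Choosing $\delta$ small and then $K$ large proves both inequalities for the original state.

**Removing the noise assumption.** In general, replace every $\sigma_l$ by $\sigma_l+c$, which adds displacement noise of variance $c$ at the input. As $c\to0$, the conditional entropies converge by [21]. Also $G^{\sigma+c}(v)\to G^\sigma(v)$ uniformly over profiles, by (4). The case already proved, with small $c$, therefore gives the theorem. ∎

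### G. Proofs of Proposition 1 and Corollary 1

For a profile $v$, put $F_v(\eta)=\int_0^1\ln(1+\eta v(t)/t)\,dt$. This equals $1+\ln\eta+G^\sigma(v)$ for $\sigma=t/\eta$. The functions
$$\varphi_s(t)=N-\frac{N}{1+st},\qquad s\in[s_*,\infty),\qquad \varphi_\infty=N,$$
are profiles. They increase with $s$ from $v_*$ to $N$, and $F_{\varphi_s}(\eta)=F(\eta,s)$. By (4), there is a unique $s_v(\eta)$ with $F_v(\eta)=F(\eta,s_v(\eta))$.

**Claim.** *The function $s_v(\eta)$ is nonincreasing in $\eta$.*

This is clear for $v=N$. Otherwise, take $\eta<\eta'$ and $s=s_v(\eta')$. The difference $v-\varphi_s$ has the sign of $1/m(t)-(1+st)/N$. That function is concave and is nonnegative at zero. Hence there is $t_0\in[0,1]$ with $v\ge\varphi_s$ before $t_0$ and $v\le\varphi_s$ after it.

Put $y=\ln(1+\eta'v/t)$ and $y_s=\ln(1+\eta'Ns/(1+st))$. Their integrals are equal, and $y_s$ is nonincreasing in $t$. The function $\Psi(y)=\ln(1-\kappa+\kappa e^y)$, with $\kappa=\eta/\eta'$, is convex. Therefore
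$$F_v(\eta)-F(\eta,s)=\int_0^1\big(\Psi(y)-\Psi(y_s)\big)dt\ge\int_0^1\Psi'(y_s)(y-y_s)\,dt\ge\Psi'(y_s(t_0))\int_0^1(y-y_s)\,dt=0 .$$
At an endpoint, $\Psi'(y_s(t_0))$ is understood as a limit. Thus $s_v(\eta)\ge s$, which proves the claim.

**The region.** The profiles $\varphi_{s_l}$ achieve (7) by Theorem 2. Conversely, take any profiles in (6), and put $s_l=s_{v_l}(\eta_l)$ and $s_0=\infty$. The claim gives
$$F(\eta_l,s_l)=F_{v_l}(\eta_l)\le F_{v_{l-1}}(\eta_l)\le F(\eta_l,s_{l-1}).$$
Hence $s_l\le s_{l-1}$, and (6) implies the rate bounds in (7). Lowering $s_L$ to $s_*$ only enlarges the last bound. The set (7) is closed because $[s_*,\infty]$ is compact.

**The expected rate.** Differentiation gives
$$\partial_sF(\eta,s)=\frac1{s^2}\ln\Big(1+\frac{\eta Ns^2}{1+s+\eta Ns}\Big)>0,$$
with the value $\eta N$ at $s=0$. Each bound in (7) is the integral of this derivative over $[s_l,s_{l-1}]$. Hence the integral in (8) is an upper bound.

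For $\eta<\eta'$, the two-state region is convex by time sharing, and (7) parametrizes its boundary. It follows that $\partial_sF(\eta,s)/\partial_sF(\eta',s)$ is nondecreasing in $s$. The smallest maximizing index in (8) is therefore nonincreasing in $s$. Its level sets are intervals in the order required by (7), so the upper bound is attained. This proves Proposition 1. ∎

**Proof of Corollary 1.** The parameter $s$ exists because $|H(A^n|S)|\le ng(N)$, and $F(1,\cdot)$ has range $[-g(N),g(N)]$.

Choose $i$ uniformly, and put $A=A_i$ and $V=(i,S,A^{i-1})$. The chain rule and data processing give
$$H(A|V)=H(A^n|S)/n,\qquad H(B|V)\le H(B^n|S)/n .$$
Apply Theorem 1 with $L=1$, $\sigma_1=t/\eta$ and $\sigma_2=t$. For every $\epsilon>0$, it gives a profile $v$ with
$$F(1,s)\le F_v(1)+\epsilon,\qquad H(B|V)\ge F_v(\eta)-\epsilon\ge F(\eta,s_v(1))-\epsilon ,$$
where the last step uses the claim. As $\epsilon\to0$, the first inequality forces $\liminf s_v(1)\ge s$. The second then gives the stated bound.

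For $s\ne0$, the construction in Appendix D realizes $\varphi_s$ exactly, and its tensor powers attain equality. For $s=0$, coherent states attain equality. ∎
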